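# When more comparisons give the wrong answer: limits of pairwise top-κ selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study POCBAm, the procedure of Groves and Branke for selecting the best $\kappa$ of $K$ alternatives from pairwise comparisons. It stops when its estimated probability of correct selection reaches $1-\alpha$. We show that for large $K$ its active samples can turn a correct answer into a wrong one.

With binary outcomes, take any warm-up of at least two samples per pair, and any $\alpha\to0$ with $\log(1/\alpha)$ below a small constant times $K$. There are top-1 instances on which the warm-up leader is correct and the final selection is wrong, both with probability tending to one. With normal outcomes and any fixed $\alpha$, POCBAm can return the worst alternative, whether the variances are known or estimated from a warm-up much longer than $\log K$.

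Conversely, for binary outcomes and score gaps of at least $e^{-K}$, the stopping rule is safe under every sampling rule once $\log(1/\alpha)$ exceeds a large constant times $K$. For normal outcomes with known bounded variances, the same gaps and a fixed warm-up, the threshold for safety under every sampling rule is asymptotically $\gamma K$, where $\gamma=0.589\ldots$.

**Keywords:** ranking and selection, pairwise comparisons, stopping rules, selection bias

## 1. Introduction

In many selection problems, such as choosing the strongest players in a league, alternatives can only be compared in pairs. A natural measure of quality is then the Borda score, the sum of an alternative's expected results against all opponents.

Groves and Branke (2019) adapted Optimal Computing Budget Allocation (OCBA) to this setting. Their procedure, POCBAm, performed best in almost all of their tests. Its theoretical guarantee is consistency: with unlimited sampling, the correct subset is eventually found. We ask how far this can be strengthened to a guarantee for the subset returned at stopping.

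The obstacle is that an estimated Borda score is a sum of $K-1$ adaptively sampled means. Their noise grows like $\sqrt K$, but their biases can add up linearly. For example, suppose a strong team replays only the fixtures that it unexpectedly lost, because these have the largest estimated variance. Its record improves although the team has not.

There is also a second effect, which arises because each result enters two scores. If many lucky teams are retested against the same erratic opponent, every point they give back is credited to that opponent.

We prove the following results, all as $K\to\infty$.

1. With binary outcomes, the first effect makes POCBAm fail with probability tending to one on suitable instances. This holds for every warm-up size $n_0\ge2$ and every $\alpha\to0$ with $\log(1/\alpha)\le\beta_-K$, where $\beta_->0$ is a constant.
2. With normal outcomes and any fixed $\alpha$, the second effect can make POCBAm return the worst alternative of a stochastically transitive instance. The variances may be known, or estimated with $n_0/\log K\to\infty$.
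3. For gaps of at least $e^{-K}$, the order $K$ in the first result is exact. For normal outcomes with known bounded variances and fixed $n_0$, we find the exact constant at which the stopping rule becomes safe under all sampling rules. Above that constant, with unit variances, no sampling rule saves more than a factor $O(\log K)$ over a uniform allocation sized for the gap.

Section 2 defines the problem and Section 3 discusses earlier work. Section 4 gives the two examples, Section 5 gives the converse results, and Section 6 concludes.

## 2. Problem Definition

Comparing alternatives $p$ and $q$ gives an independent sample of a variable $X_{p,q}$ with mean $\mu_{p,q}$. Outcomes are either binary, with $X_{q,p}=1-X_{p,q}$, or normal with positive variance, with $X_{q,p}=-X_{p,q}$. The Borda score is $S_p=\sum_{q\ne p}\mu_{p,q}$. The *gap* $\Delta$ is the difference between the $\kappa$th and $(\kappa+1)$th largest scores. For normal outcomes, any scores with sum zero are realised by $\mu_{p,q}=(S_p-S_q)/K$, and these means are strongly stochastically transitive (SST).

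Every pair first receives $n_0$ warm-up samples. A pair $e$ with $n_e$ samples has a mean estimate $m_e$ and a squared standard error $v_e$.

- For normal outcomes, $m_e$ is the sample mean and $v_e$ is the known variance, or the sample variance, divided by $n_e$.
- For binary outcomes, Groves and Branke use add-one smoothing. We take this to mean $m_e=(\text{wins}+1)/(n_e+2)$ and $v_e=m_e(1-m_e)/n_e$.

Put $\hat S_p=\sum_q m_{p,q}$ and $\sigma_p^2=\sum_q v_{p,q}$, and let $(i)$ be the alternative currently ranked $i$th. Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The approximate expected probability of correct selection is defined by

$$
c=\frac{\sigma_{(\kappa+1)}\hat S_{(\kappa)}+\sigma_{(\kappa)}\hat S_{(\kappa+1)}}{\sigma_{(\kappa)}+\sigma_{(\kappa+1)}},\qquad z_p=\frac{|\hat S_p-c|}{\sigma_p},\qquad \mathrm{AEPCS}=\prod_p\Phi(z_p).
$$

In particular,

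$$
z_{(\kappa)}=z_{(\kappa+1)}=\frac{\hat S_{(\kappa)}-\hat S_{(\kappa+1)}}{\sigma_{(\kappa)}+\sigma_{(\kappa+1)}}. \tag{2.1}
$$

The *AEPCS stopping rule* returns the current top $\kappa$ as soon as $\mathrm{AEPCS}\ge1-\alpha$. At that time every $z_p$ is at least $z_\alpha=\Phi^{-1}(1-\alpha)$.

A *sampling rule* chooses each pair from the past data, possibly at random. POCBAm uses the following one. The *look-ahead* on a pair $e$ lowers $v_e$ by

$$r_e=v_e/(n_e+1),$$

keeps the means fixed, and recomputes $c$ and AEPCS. The *gain* of $e$ is the resulting increase in $\log\mathrm{AEPCS}$. POCBAm samples a pair of largest gain, with ties broken arbitrarily.

All limits are as $K\to\infty$, and "w.h.p." means with probability tending to one. The letter $C$ denotes an absolute constant that may change between appearances. We write $O_P(h)$ for a quantity whose ratio to $h$ is bounded in probability.

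## 3. Related Work

### 3.1. Selection Procedures

OCBA for subset selection is due to Chen et al. (2008). Groves and Branke (2019) use the AEPCS stopping rule both for POCBAm and for their Pairwise Knowledge Gradient (PKG) policy. Heckel et al. (2019) obtain fixed-confidence guarantees for Borda selection by drawing opponents uniformly at random. Goldberger and Rudi (2026) give an asymptotically optimal procedure for a parametric pairwise model.

For directly sampled alternatives, Li et al. (2022) study the limiting allocations of myopic rules. Wu and Zhou (2018) show that a constant warm-up can make the error of OCBA decay subexponentially. That failure comes from rare, poor initial estimates. The failures below have probability tending to one, and occur for arbitrarily long warm-ups.

### 3.2. Inference After Active Sampling

The bias of adaptively sampled means is well known (Nie et al., 2018; Shin et al., 2019). An exercise in Lattimore and Szepesvári (2020, Chapter 20) shows that a design built for the purpose can inflate the standardised error of a linear functional by the square root of the dimension. We show that an existing procedure does this unprompted. We also find the worst-case constant for a sum of normal means, which to our knowledge is new.

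Kaufmann and Koolen (2021) give stopping thresholds that are valid under any sampling rule. We borrow their device of multiplying one supermartingale per arm. Their thresholds contain an iterated logarithm for each mean involved, which Lemma 1 avoids. Our constant comes from the problem of optimally stopping a sample mean (Chow and Robbins, 1965). The function $H$ and the square-root boundary in Section 5 are those of Shepp (1969).

## 4. Failure of POCBAm

### 4.1. Binary Outcomes

**Proposition 1.** *There is a constant $\beta_->0$ with the following property. Let $n_0=n_0(K)\ge2$ be arbitrary, and let $\alpha=\alpha(K)\to0$ with $\alpha\ge e^{-\beta_-K}$. Then there are binary instances with $\kappa=1$ and $\Delta\ge\sqrt K/n_0$ on which, w.h.p., the best alternative leads after the warm-up, and POCBAm stops and returns a different alternative.*

*Proof.* We take $\beta_-\le1/300$, and reduce it further at the end. Put

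$$
h=\frac{\sqrt K}{n_0},\quad \Delta=h\sqrt{z_\alpha},\quad M=\Big\lfloor\frac K{40}\Big\rfloor,\quad x_0=\frac1{n_0+2},\quad \pi=\frac{x_0}{40},\quad y=2M\pi-\Delta .
$$

Since $z_\alpha=O(\sqrt K)$, we have $0<y\le K/n_0$ for large $K$.

Call alternatives $3,\dots,K$ the *field*. Results within the field are deterministic, and each member wins at most $K/2$ of them. The other pairs are as follows.

- Alternative 1 has $M$ *rare pairs* against the field, which it wins with probability $\pi$. It surely beats everyone else, including 2.
- Alternative 2 has $M$ rare pairs against the field, which it loses with probability $\pi$. It also has $M-2-\lfloor y\rfloor$ sure losses to the field, and one *balancing pair* that it wins with probability $y-\lfloor y\rfloor$. It surely beats the rest of the field.

Then $S_1=K-1-M+M\pi$ and $S_2=S_1-\Delta$.

An *upset* is the outcome of probability $\pi$ in a rare pair, the impossible outcome in a sure pair, or a win for 2 in the balancing pair. Let $x_e$ be the smoothed upset frequency of $e$. Row $i$ is the set of pairs containing $i$. Put

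$$D=\hat S_2-\hat S_1,\qquad z=|D|/(\sigma_1+\sigma_2).$$

*Step 1: the field is negligible.* A sure win is always estimated at $3/4$ or more, and a sure loss at $1/4$ or less. Hence $\hat S_1,\hat S_2\ge0.71K$ and $\hat S_j\le5K/8+2$ for $j\ge3$. So 1 and 2 are always the top two. Since $\sigma_j^2\le K/(4n_0)$, we also have $z_j^2\ge Kn_0/36$ for $j\ge3$. Both in the current state and after any look-ahead,

$$
2\log\Phi(z)-\xi\le\log\mathrm{AEPCS}\le2\log\Phi(z),\qquad \xi=Ke^{-Kn_0/72}. \tag{4.1}
$$

After the warm-up, $D=-\Delta n_0/(n_0+2)+O_P(h)$. So alternative 1 leads w.h.p.

Call a later sample in row 1 or row 2 a *move*. POCBAm cannot run forever without a further move. If it did, all estimates and standard errors $\sigma_p$ would converge, the latter to positive limits. The gain of any pair sampled infinitely often would then tend to zero. But the look-ahead on the pair formed by the leader and alternative 3 lowers no $z_p$, because $z$ and $c=\hat S_{(2)}+\sigma_{(2)}z$ can only rise. It also raises $z_3$, so its gain has a positive limit, a contradiction.

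We now consider the run up to move $T=\lfloor Kn_0/10^5\rfloor$.

*Step 2: standard errors.* For a pair with upset probability $q$, Doob's inequality for reverse martingales gives

$$
\Big\|\sup_{n_e\ge n_0}|x_e-q|\Big\|_2\le \frac1{n_0}+2\sqrt{q/n_0}.
$$

So the estimate for the balancing pair stays within $O_P(h)$ of its mean. By Chebyshev's inequality, w.h.p. the sum of $\sup x_e$ over rows 1 and 2 is at most $CK/n_0$. Also $v_e\le x_e/n_0$.

In the other direction, $v_e\ge1/(6n_e^2)$, and at most $T/n_0$ pairs in these rows have $n_e>2n_0$. Thus w.h.p., throughout the period considered,

$$
h/C\le\sigma_1,\sigma_2\le Ch. \tag{4.2}
$$

A pair with no upset has $r_e\le r_0:=1/(n_0(n_0+2)^2)$. Call a rare pair a *reference pair* if its outcome sequence has exactly one upset in the warm-up and none in the next $\lfloor n_0/20\rfloor$ samples. This has probability at least $1/90$, so w.h.p. rows 1 and 2 each have at least $K/4000$ reference pairs.

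By the choice of $T$, each of these rows always has a reference pair with $n_e\le1.05n_0$. For that pair,

$$
r_e=\frac{2}{(n_e+1)(n_e+2)^2}\ge\frac{4/3}{1.05^3}\,r_0\ge1.15\,r_0. \tag{4.3}
$$

*Step 3: which pairs are chosen.* Call a move *regular* if $|D|\ge(Kn_0)^{-3}$ just before it, and *exceptional* otherwise. Every move changes $D$ by at least $(n_e+3)^{-2}\ge(Kn_0)^{-2}$. Hence no two consecutive moves are exceptional.

Before stopping, (4.1) gives $e^{-z^2/2}\ge\alpha-\xi$, so $z^2\le3\beta_-K$. A look-ahead multiplies $z^2$ by at most $3/2$.

At a regular move, suppose that one pair's look-ahead lowers $\sigma_1+\sigma_2$ by at least $(Kn_0)^{-4}$ more than another's. Their values of $z$ then differ by at least $(Kn_0)^{-8}$. Their values of $2\log\Phi(z)$ differ by at least $(Kn_0)^{-8}e^{-3\beta_-K}$, which exceeds $\xi$. So the second pair is not chosen.

Lowering $\sigma^2$ by $r$ lowers $\sigma$ by between $r/(2\sigma)$ and $r/\sigma$, and the derivative of this reduction in $r$ is at least $1/(2\sigma)$. Comparison with (4.3) now gives two facts about regular moves.

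- The pair $\{1,2\}$ is not chosen once it has $4n_0$ samples. Its $r_e$ is then at most $r_0/4$, and it loses to a reference pair in the row with the smaller standard error.
- Any other chosen pair has $r_e\ge1.1r_0$. It is therefore a rare pair or the balancing pair.

For the balancing pair, $x_e\le CK/n_0$, so $r_e\ge r_0$ forces $n_e\le Cn_0\sqrt K$. Hence all but $Cn_0\sqrt K$ of the regular moves are on rare pairs.

*Step 4: the drift.* A move on a rare pair in either row changes $D$ by $(x_e-\pi)/(n_e+3)$ in conditional expectation. Put $d=x_0/(n_0+3)$.

If $r_e\ge1.1r_0$, then $x_e(1-x_e)>x_0(1-x_0)$, so $x_e>x_0$. Using $1-x_e<1-x_0$ in the inequality $r_e\ge1.1r_0$ gives

$$
x_e\ge1.1\,x_0\frac{n_e(n_e+1)}{n_0(n_0+1)}\ge1.1\,x_0\frac{n_e+3}{n_0+3}.
$$

So a regular move on a rare pair has drift at least $1.075d$. Any move on a rare or sure pair other than $\{1,2\}$ has drift at least $-d$.

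The centred increments from rare pairs form a martingale with total variance at most $T\pi/n_0^2\le h^2$. Its largest absolute value is $O_P(h)$. The balancing pair and $\{1,2\}$ together displace $D$ by $O_P(h)$.

At most $(t+1)/2$ of the first $t$ moves are exceptional, and $dn_0\sqrt K\le h$. Therefore, w.h.p. and uniformly in $t\le T$, the value of $D$ after $t$ moves satisfies

$$
D_t\ge-\Delta+0.03\,d\,t-O_P(h). \tag{4.4}
$$

*Step 5: stopping.* By (4.2) and (4.4), whenever 1 leads we have $z\le C\sqrt{z_\alpha}+O_P(1)$. This is below $z_\alpha$ w.h.p., so POCBAm does not stop with 1 in the lead.

If it reaches move $T$, then $D_T\ge h\sqrt K/C$. So $z\ge b\sqrt K$ for a constant $b>0$ that does not depend on $\beta_-$. Choose $\beta_-<b^2/2$. Then (4.1) gives $\mathrm{AEPCS}\ge1-\alpha$. Hence w.h.p. POCBAm stops by move $T$ and returns 2. ∎

The argument does not depend on how effort is divided between rows 1 and 2. It also applies to any rule that picks one of the two leaders, in any manner, and then samples that alternative's pair of largest $r_e$.

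### 4.2. Value-based Outcomes

Proposition 1 exploits the link between an estimated mean and its estimated variance. The next example needs no such link.

**Proposition 2.** *Fix $\alpha\in(0,1)$. Suppose that either the variances are known and $n_0=n_0(K)\ge1$ is arbitrary, or they are estimated and $n_0/\log K\to\infty$. There are normal SST instances with $\kappa=1$ and variances in $(0,1]$ on which, w.h.p., the best alternative leads after the warm-up, and POCBAm returns the worst alternative after $O(Kn_0)$ further samples.*

*Proof.* Put $s=n_0^{-1/2}$ and $L=\sqrt{\log K}$. Use the means $\mu_{p,q}=(S_p-S_q)/K$, where

$$
S_2=S_1-K^{0.6}s,\qquad S_j=S_1-1.6Ls\quad(j\ge3).
$$

The pairs $\{2,j\}$ with $j\ge3$ have variance 1. All other pairs are *quiet*, with variance $K^{-20}$. Let $n_j$ be the number of samples of $\{2,j\}$, and put $\varepsilon_j=(m_{j,2}-\mu_{j,2})/(Ls)$.

*Step 1: a good event.* The following statements hold together w.h.p.

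(a) All variance estimates are within a factor $1+o(1)$ of the truth at all sample sizes $n\ge n_0$. This follows by summing chi-squared tail bounds. The warm-up errors of quiet pairs contribute at most $K^{-9}s$ to any score.

(b) We have $|\varepsilon_j|\le1.45$ for all $j$ and all $n_j\ge n_0$. By the Gaussian maximal inequality, each $j$ fails this with probability at most $2K^{-1.05}$.

(c) Let $G$ be the set of $j$ such that $\varepsilon_j\ge0.8$ after the warm-up, and the centred partial sums of the next $\lfloor n_0/10\rfloor$ samples of $X_{j,2}$ stay above $-\sqrt{n_0}$. Then $|G|\ge K^{0.68-o(1)}$. Indeed, the first condition has probability $K^{-0.32-o(1)}$. The second is independent of it and has probability at least $0.9$, by Kolmogorov's inequality.

(d) At all times before a quiet pair is sampled again,

$$
\hat S_2-S_2\ge\sum\frac{\varepsilon_jLs}{n_j+1}-K^{0.55}s. \tag{4.5}
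$$

The sum is over the samples taken since the warm-up, with each term evaluated just before its sample. To see this, use

$$m(n+1)-m(n)=\frac{X_{n+1}-\mu}{n+1}-\frac{m(n)-\mu}{n+1}.$$

The first terms form a martingale of total variance at most $Ks^2$. The warm-up error of $\hat S_2$ also has variance at most $Ks^2$.

On this event we prove by induction that every sample after the warm-up is of a pair $\{2,j\}$ with $j\ge3$ and $z_j\le1.5L$, and that all $n_j\le102n_0$. Assume that this holds so far.

*Step 2: the current state.* We have $\sigma_1=O(K^{-9.5}s)$, $\sigma_2\asymp\sqrt K s$ and $\sigma_j=(1+o(1))n_j^{-1/2}$. By (b), alternative 1 outranks every $j\ge3$, and after the warm-up it also outranks 2. So the top two consist of 1 and some alternative $w$, and

$$
c-\hat S_1=(\hat S_w-\hat S_1)\frac{\sigma_1}{\sigma_1+\sigma_w}=O(K^{-8}s).
$$

It follows that

$$
z_j=(1.6-\varepsilon_j+o(1))\,L\sqrt{n_j/n_0}\qquad(j\ge3). \tag{4.6}
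$$

This has three consequences.

- We always have $0.14L\le z_j\le32L$.
- If $z_j\le1.5L$, then $\varepsilon_j\ge0.09$ and $n_j\le101n_0$.
- If $j\in G$ and $n_j\le1.1n_0$, then $\varepsilon_j\ge0.72$, and so $z_j<L$.

*Step 3: the gains.* A look-ahead changes every $\sigma_p$ by a relative amount $O(1/n_0)$. It therefore moves $c$ by $O(K^{-8}s/n_0)$. The function $\log\Phi$ is Lipschitz on $[0,\infty)$, and $z_1=z_w$ by (2.1). So the gain of $e$ is

$$
\sum_{p\in e,\;p\ne1}k_p\big[\log\Phi(\rho_pz_p)-\log\Phi(z_p)\big]+O(K^{-7}/n_0).
$$

Here $k_w=2$, all other $k_p=1$, and $\rho_p\ge1$ is the factor by which $\sigma_p$ shrinks.

Each bracket is at most $2z_p\varphi(z_p)(\rho_p-1)$. For $z_p\ge1$ it is at least $\varphi(z_p)\min\{(\rho_p-1)z_p,1/z_p\}/C$.

For a quiet pair, $\rho_p-1=O(K^{-20}/n_0)$ when $p\ne1$, so its gain is $O(K^{-7}/n_0)$. For $\{2,j\}$ we have $\rho_j-1\asymp1/n_0$ and $\rho_2-1=O(1/(Kn_0))$. Hence

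$$
n_0\cdot\mathrm{gain}\{2,j\}=K^{o(1)}e^{-z_j^2/2}+O\big(z_2\varphi(z_2)/K\big)+O(K^{-7}). \tag{4.7}
$$

The first term is at most $K^{-1.125+o(1)}$ when $z_j>1.5L$.

*Step 4: the next sample.* Suppose first that at least half of $G$ has $z_j\le L$. Then $\mathrm{AEPCS}\le\Phi(L)^{|G|/2}\to0$, so POCBAm does not stop. Some pair has gain at least $K^{-1/2-o(1)}/n_0$. By (4.7), the chosen pair is some $\{2,j\}$ with $z_j\le1.5L$.

Otherwise, at least half of $G$ has received more than $n_0/10$ extra samples each. Every term of the sum in (4.5) is at least $Ls/(Cn_0)$. Thus $\hat S_2-\hat S_1\ge K^{0.67}s$, alternative 2 leads, and $z_1=z_2\ge K^{0.16}$. The middle term of (4.7) is now $O(K^{-7})$.

If POCBAm does not stop in this second case, some $j\ge3$ has $1-\Phi(z_j)\ge\alpha/(2K)$. The pair $\{2,j\}$ has gain at least $K^{-1-o(1)}/n_0$. Again the chosen pair is some $\{2,j\}$ with $z_j\le1.5L$.

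This completes the induction. Since all $n_j\le102n_0$, the procedure stops after $O(Kn_0)$ further samples. It can only stop in the second case, so it returns 2, the worst alternative. ∎

## 5. Safe Accuracy Levels

We now ask how small $\alpha$ must be to exclude such failures. The upper bounds in this section hold for every sampling rule, including POCBAm and PKG. Define

$$
\gamma=2\max_{y>0}\frac{y\,\varphi(y)}{\Phi(y)}=0.589\ldots
$$

The maximum is attained at Shepp's constant $y_*=0.8399\ldots$.

### 5.1. A Confidence Bound for Borda Scores

Let $\mathcal E(z)$ be the event that, at some time, some alternative $p$ has

$$|\hat S_p-S_p|\ge z\sigma_p+e^{-K}/2 .$$

**Lemma 1.** *The following bounds hold uniformly over sampling rules, warm-up sizes and instances.*

*(i) For normal outcomes with known variances at most 1, and fixed $\beta>\gamma$, we have $P(\mathcal E(\sqrt{2\beta K}))\le e^{-\Omega(K)}$.*

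*(ii) For binary outcomes, there is a constant $C_1$ such that $P(\mathcal E(C_1\sqrt K))=O(1/K)$.*

*Proof.* Let $1\le z\le K$ and fix $\eta\in(0,1)$. Let $\Lambda$ be the geometric grid with ratio $1+\eta$ that starts at $z/\sqrt K$ and ends at its first point above $z^2e^K$. It has $O(K)$ points.

On $\mathcal E(z)$ there are a time, an alternative $p$, a sign and a value $\lambda\in\Lambda$ such that

$$
\sum_{q\ne p}\Big[\pm\lambda(m_{p,q}-\mu_{p,q})-\frac{\lambda^2v_{p,q}}2\Big]\ge(1-\eta^2)\frac{z^2}2 . \tag{5.1}
$$

Indeed, the left side is at least $\lambda z\sigma_p-\lambda^2\sigma_p^2/2+\lambda e^{-K}/2$. Take the largest $\lambda\in\Lambda$ with $\lambda\sigma_p\le z$, which exists because $\sigma_p\le\sqrt K$. If it is the last grid point, the final term suffices. Otherwise $z-\lambda\sigma_p\le\eta z$, and the first two terms suffice.

For (i), consider a pair of variance $\varsigma^2$ and put $t=n_e/(\lambda^2\varsigma^2)$. As a process in $n_e$, its term in (5.1) has the law of

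$$Y_t=(B_t-1/2)/t,$$

where $B$ is standard Brownian motion. By time inversion, $Y^*=\sup_{t>0}Y_t$ is exponentially distributed with mean 1. Put

$$
H(x,t)=\frac\gamma2\int_0^\infty e^{ux-u^2t/2}\,du=\frac{\gamma}{2\sqrt t}\,\frac{\Phi(x/\sqrt t)}{\varphi(x/\sqrt t)} .
$$

By the definition of $\gamma$, we have $H(x,t)\ge x/t$, with equality at $x=y_*\sqrt t$. Also $H(B_t-1/2,t)$ is a positive martingale that starts at $\gamma$. So $EY_\tau^+\le\gamma$ for every stopping time $\tau$. For $0<\theta\le1/2$ it follows that

$$
E\,e^{\theta Y_\tau^+}\le1+\theta\gamma+\theta^2E\big[(Y^*)^2e^{Y^*/2}\big]=1+\theta\gamma+16\theta^2 .
$$

For each pair containing $p$, take the Snell envelope of $e^{\theta Y^+}$ in that pair's own sample count. This is a positive supermartingale that dominates $e^{\theta Y^+}$ and has initial mean at most $1+\theta\gamma+16\theta^2$. The pairs have independent outcome sequences, and each sample advances at most one envelope. Their product is therefore a supermartingale under any sampling rule.

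Take $z^2=2\beta K$. By Ville's inequality, the probability that (5.1) ever holds, for a given $p$, sign and $\lambda$, is at most

$$
\exp\big(K[\theta\gamma+16\theta^2-\theta(1-\eta^2)\beta]\big).
$$

This is exponentially small when $\eta$ and $\theta$ are small enough. A union bound over the $O(K^2)$ choices proves (i). Part (ii) is proved in the Appendix. ∎

### 5.2. The Threshold

**Proposition 3.** *Use the AEPCS stopping rule with any sampling rule, any $n_0$ and any $\kappa$, on instances with $\Delta\ge e^{-K}$. The probability of returning a wrong subset tends to zero uniformly in each of the following cases.*

*(i) Outcomes are normal with known variances at most 1, and $\alpha\le e^{-\beta K}$ for a fixed $\beta>\gamma$.*

*(ii) Outcomes are binary and $\alpha\le e^{-\beta_+K}$, where $\beta_+$ is an absolute constant.*

*Proof.* At a wrong stop there are a selected $p$ and an unselected $q$ with $S_q-S_p\ge\Delta$. They also satisfy $\hat S_p-\hat S_q\ge z_\alpha(\sigma_p+\sigma_q)$. Adding these inequalities shows that $\mathcal E(z_\alpha)$ occurs. Since $z_\alpha^2\sim2\log(1/\alpha)$, Lemma 1 applies. ∎

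For $2\le n_0\le e^K$, the instances of Proposition 1 have $\Delta\ge e^{-K}$. So for binary POCBAm, the required value of $\log(1/\alpha)$ has order exactly $K$. For normal outcomes, the constant in Proposition 3(i) cannot be lowered.

**Proposition 4.** *Fix $n_0$ and $0<\beta<\gamma$, and let $\alpha=e^{-\beta K}$. There are a sampling rule and a normal SST instance, with $\kappa=1$, $\Delta=1$ and known unit variances, for which the AEPCS rule returns a wrong alternative w.h.p.*

*Proof.* We first find a good stopping time for a single pair. Let $\tau$ be the first time that $B_t-1/2=y_*\sqrt t$. It is finite by the law of the iterated logarithm. Let $\tau'<\tau$ be the first time that $B_t=1/4$, and note that $E(1/\tau')<\infty$.

The martingale $H(B_t-1/2,t)$ is at most $2\gamma$ before $\tau'$, and at most $y_*/\sqrt{\tau'}$ between $\tau'$ and $\tau$. Optional stopping gives $EY_\tau=\gamma$.

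Replace $\tau$ by the first point of $\{n/\lambda^2:n\ge n_0\}$ at or after $\min(\tau,R)$, where $R\ge1$. We have $|Y_t|\le Y^*+Y^{**}+1/t$, where $Y^{**}$ is $Y^*$ computed from $-B$. So dominated convergence applies as $\lambda,R\to\infty$.

For large fixed $\lambda$ and $R$, this gives a bounded stopping time $\nu\ge n_0$ for a standard normal sequence with

$$\lambda A-\lambda^2V/2>\beta .$$

Here $A$ is the expected sample mean at $\nu$, and $V=E(1/\nu)$. In particular, $A>0$ and $A^2/(2V)>\beta$.

Now take $S_1=S_2+1$ and $S_j=S_2-K^2$ for $j\ge3$. The rule visits the sequences $X_{2,j}-\mu_{2,j}$ and $X_{j,1}-\mu_{j,1}$, for $j\ge3$, in turn, and samples each until $\nu$. The centring constants are built into the rule.

W.h.p. all pairwise errors are always at most $\log K$. So 1 and 2 remain the top two, and $z_j\ge K^{3/2}/2$ for $j\ge3$.

Each completed sequence adds to $\hat S_2-\hat S_1$ an independent, identically distributed increment of mean $A>0$. Thus $\hat S_1-\hat S_2\le O_P(\sqrt K)$ throughout. As $\nu$ is bounded, $\sigma_1,\sigma_2\asymp\sqrt K$. Hence w.h.p. the rule never stops with 1 in the lead.

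If all the sequences are completed, the law of large numbers gives $\hat S_2-\hat S_1\sim2AK$ and $\sigma_1^2\sim\sigma_2^2\sim VK$. By (2.1),

$$z_1^2/2=z_2^2/2\sim KA^2/(2V).$$

So $\mathrm{AEPCS}\ge1-\alpha$ by that time, and alternative 2 is returned. ∎

### 5.3. The Cost of Safety

**Proposition 5.** *Suppose that outcomes are normal with known unit variances, $\Delta\ge e^{-K}$, and $\alpha\le e^{-\beta K}$ for a fixed $\beta>\gamma$. On every such instance and under every sampling rule, w.h.p. the AEPCS rule needs $\Omega(K^3/\Delta^2)$ samples to stop.*

*Proof.* Take $\gamma<\beta'<\beta$ and $z=\sqrt{2\beta'K}$. Outside $\mathcal E(z)$, any returned subset is correct. Let $p$ and $q$ have the $\kappa$th and $(\kappa+1)$th largest true scores. At stopping,

$$
z_\alpha(\sigma_p+\sigma_q)\le\hat S_p-\hat S_q\le2\Delta+z(\sigma_p+\sigma_q).
$$

So $\sigma_p=O(\Delta/\sqrt K)$. By the Cauchy–Schwarz inequality, the pairs containing $p$ have received at least $(K-1)^2/\sigma_p^2$ samples in total. ∎

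For comparison, uniform allocation with $\lceil16K\log K/\Delta^2\rceil$ samples per pair has error probability at most $2/K$, by a union bound. In this safe range, active sampling therefore saves at most a factor $O(\log K)$ over that allocation.

This cost comes from summing $K-1$ means. If each score is sampled directly, with known variance at most 1, then (5.1) has a single term, bounded by $Y^*$. The same union bound then shows that $\alpha=K^{-3}$ is enough.

## 6. Conclusion and Future Work

The consistency of POCBAm cannot be strengthened to a uniform guarantee at its nominal accuracy. With binary outcomes, reliability requires $\log(1/\alpha)$ of order $K$, and this order suffices for gaps of at least $e^{-K}$. With normal outcomes, the procedure can fail despite known variances, transitive means and a long warm-up.

Our examples are asymptotic and their constants are not optimised, so they do not contradict the experiments of Groves and Branke, where $K\le100$. Proposition 2 uses very unequal variances. The constant $\gamma$ is sharp over all sampling rules, and we have not shown that POCBAm attains it. Three questions remain open:

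- What is the exact threshold for POCBAm itself?
- Does POCBAm fail for normal outcomes with equal variances?
- Does PKG have similar failures?

## Appendix

**Proof of Lemma 1(ii).** Consider a binary pair with mean $\mu$, and write $m_n$ and $v_n$ for its estimates after $n$ samples. We show that

$$
Z=\sup_{n\ge1}\big(\lambda|m_n-\mu|-\lambda^2v_n/2\big)^+
$$

has a sixth moment that is bounded uniformly in $\lambda>0$ and $\mu$.

For $k\ge0$ put

$$
u_k=\sqrt{\mu(1-\mu)2^{-k}}+2^{-k},\qquad W_k=1+\max_{2^k\le n<2^{k+1}}\frac{|m_n-\mu|}{u_k}.
$$

By the inequalities of Doob and Rosenthal, each moment of $W_k$ is bounded uniformly in $k$ and $\mu$.

Let $2^k\le n<2^{k+1}$. Since $v_n\ge1/(6n^2)$, we have $2^{-k}\le5\sqrt{v_n}$. Also $\mu(1-\mu)\le nv_n+W_ku_k$. Therefore

$$
u_k^2\le2\mu(1-\mu)2^{-k}+2\cdot4^{-k}\le54v_n+10W_ku_k\sqrt{v_n},
$$

and so $u_k\le18W_k\sqrt{v_n}$.

The $n$th term in the definition of $Z$ is at most $\lambda u_kW_k$. By the last inequality, it vanishes unless $\lambda u_k\le648W_k^3$. Hence

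$$
Z\le C\sum_{k\ge0}W_k^7\min\{\lambda u_k,(\lambda u_k)^{-1}\}.
$$

As $u_{k+1}\le u_k/\sqrt2$, the minima have a bounded sum. So $\|Z\|_6\le C_0$ for an absolute constant $C_0$.

For given $p$ and $\lambda$, the left side of (5.1) is at all times at most a sum of $K-1$ independent variables of this form. By Rosenthal's and Markov's inequalities, that sum reaches $(C_0+1)K$ with probability $O(K^{-3})$. Take $\eta=1/2$ and $z=C_1\sqrt K$ with $C_1^2=8(C_0+1)/3$. A union bound over the $O(K^2)$ choices of $p$ and $\lambda$ completes the proof. ∎
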